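# Meet Me Without a Word: When Cooperative Bandits with Shareable Arms Need No Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ cooperating players who share $K$ stochastic arms. Arm $i$ has capacity $C_i$, and it pays nothing when overloaded. Known algorithms with $O(\log T/\Delta)$ regret use overloads to send messages, and for unit capacities some communication is necessary. We determine exactly which capacity profiles need it. Call a profile *flag* if any arms that can be filled two at a time can also be filled all at once. For every known flag profile, a deterministic algorithm, TACET, has regret $O(KM^4\log(KMT)/\Delta)$, sends no messages, and with high probability never overloads an arm. For every other profile, the best worst-case value of gap times regret without communication is $\widetilde\Theta(\sqrt T)$. When capacities are unknown apart from a common lower bound, and $K\ge3$, communication can be dropped if and only if that bound exceeds $M/2$.

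## 1 INTRODUCTION

In a multi-player bandit, learners with different observations must divide the arms among themselves. Two players who disagree slightly about the means may choose incompatible allocations. The usual remedy is to collide on purpose and encode messages in the lost rewards.

We work in the shareable-arm model MMAB-SAX of Hu and Pacchiano (2025). There are $M$ players and $K\ge2$ arms. Arm $i$ has an unknown mean $\mu_i$ and a capacity $C_i\in[M]$, with $\sum_iC_i\ge M$. In round $t$ every player chooses an arm, and $\psi_t(i)$ denotes the number who choose $i$. If $\psi_t(i)\le C_i$, each of them receives an independent reward with mean $\mu_i$. Otherwise the arm is *overloaded* and all of them receive zero. A player sees only her own reward. The pseudo-regret is

$$
\mathcal R_T=T\max_{\substack{a\in\mathbb Z^K,\ 0\le a_i\le C_i\\ \sum_i a_i=M}}\langle a,\mu\rangle-\sum_{t=1}^T\sum_{i=1}^K\mu_i\,\psi_t(i)\,\mathbf 1\{\psi_t(i)\le C_i\}.
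$$

Hu and Pacchiano motivate their signaling protocol by a theorem of Liu and Sellke (2022), which rules out $\widetilde O(1/\Delta)$ regret without communication. That theorem concerns unit capacities. At the other extreme, if every arm holds all $M$ players, there is nothing to coordinate. We therefore ask: **for which capacities do the players need to communicate?** The answer is an arithmetic condition on $(C_1,\dots,C_K)$, and it is not monotone. Enlarging an arm can make communication necessary.

**Assumption 1.1.** Rewards lie in $[0,1]$, and the means are distinct.

Order the arms so that $\mu_{\sigma_1}>\dots>\mu_{\sigma_K}$, and let $V$ be the least index with $\sum_{i\le V}C_{\sigma_i}\ge M$. We use the gap of Hu and Pacchiano,

$$
\Delta=\min\{\mu_{\sigma_{V-1}}-\mu_{\sigma_V},\ \mu_{\sigma_V}-\mu_{\sigma_{V+1}}\},
$$

omitting a term whose index is out of range.

## 2 RELATED WORK

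For unit capacities, Boursier and Perchet (2019) showed how to communicate through sensed collisions. Huang, Combes and Trinh (2022) and Pacchiano, Bartlett and Jordan (2023) obtained $\widetilde O(1/\Delta)$ regret without sensing, again by communicating.

A second line of work forbids communication. Bubeck and Budzinski (2020) and Bubeck, Budzinski and Sellke (2021) achieved $\widetilde O(\sqrt T)$ regret with no collisions. They map estimates to assignments so that nearby estimates give compatible actions. We adopt that principle, with a different map. Liu and Sellke (2022) found the Pareto frontier of gap-dependent guarantees for unit capacities. In particular, when $K>M\ge2$, some instance forces regret $\Omega(\sqrt T/(\Delta\log T))$. Their proof follows the owner of each good arm around a circle of instances. Our lower bound uses their circle, replaces owners by teams, and allows communication with a small probability.

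Wang, Xie and Lui (2022) studied shareable arms with feedback about the load. Magesh and Veeravalli (2022) considered rewards that vanish above a load threshold. The algorithm A-CAPELLA of Hu and Pacchiano handles unknown capacities without sensing. All three exchange information during play. We know of no earlier classification of capacity profiles. The condition that emerges is familiar from integer programming: it says that a knapsack inequality describes the independent sets of a graph, the situation behind the threshold graphs of Chvátal and Hammer (1977).

**Table 1: Comparison of guarantees, for fixed $K$ and $M$**

| Work | Capacities | Messages | Worst-case gap × regret |
|---|---|---|---|
| Hu and Pacchiano | unknown | yes | $O(\log T)$ |
| Liu and Sellke | all equal to 1 | no | $\widetilde\Theta(\sqrt T)$ |
| Theorem 5.1 | known, flag | no | $O(\log T)$ |
| Theorem 5.2 | known, not flag | no | $\widetilde\Theta(\sqrt T)$ |
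| Theorem 5.3 | unknown, above $M/2$ | no | $O(\log T)$ |

## 3 ASSUMPTIONS & NOTATIONS

**Assumption 3.1 [Shared Knowledge].** Players know $K$, $M$, $T$, their own indices and the arm indices. Except in Theorem 5.3, they also know the profile $C=(C_1,\dots,C_K)$.

To define communication, draw an independent reward $X^p_{t,i}$ for every player $p$, round $t$ and arm $i$. The *tape* of $p$ before round $t$ consists of her private randomness and all $X^p_{s,i}$ with $s<t$. Let $\omega$ be the shared randomness, if there is any.

**Definition 3.2 [Silent Algorithm].** An algorithm is *$\delta$-silent* on $C$ if there are functions $F^p_t$, not depending on the reward distributions, with the following property. On every instance, with probability at least $1-\delta$, each player $p$ plays $F_t^p(\omega,\text{her tape before }t)$ in every round $t\le T$.

Thus what a player does is independent of what the others have seen. An algorithm that avoids all overloads with probability $1-\delta$ is $\delta$-silent. In the model of Liu and Sellke, where collisions cost reward but leave observations unchanged, every algorithm is $0$-silent. Our lower bound holds in both feedback models.

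We measure an algorithm by

$$
\rho_T=\sup\ \Delta\cdot\mathbb E[\mathcal R_T],
$$

where the supremum is over reward distributions. Let $\rho_T^*(C)$ be the infimum of $\rho_T$ over $(1/T)$-silent algorithms.

**Definition 3.3 [Flag Profile].** Distinct arms $i,j$ *clash* if $C_i+C_j>M$. The profile is *flag* if every set of arms containing no clashing pair has total capacity at most $M$.

Call an arm *small* if $C_i\le M/2$ and *big* otherwise. Two big arms always clash, and two small arms never do. List the small arms by nondecreasing capacity, and let $s_i$ be the total capacity of those listed before $i$. The *home team* of arm $i$ is

$$
H_i=\begin{cases}\{s_i+1,\dots,s_i+C_i\}&\text{if $i$ is small},\\ \{M-C_i+1,\dots,M\}&\text{if $i$ is big}.\end{cases}
$$

**Proposition 3.4.** For a flag profile, every $H_i$ is contained in $[M]$, and arms that do not clash have disjoint home teams.

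*Proof.* The small arms contain no clashing pair, so their disjoint teams fit in $[M]$. If a small arm $i$ does not clash with a big arm $j$, then neither does any small arm listed before $i$. The flag condition gives $s_i+C_i+C_j\le M$. ∎

If a flag profile has no clashing pair, then $\sum_iC_i=M$ and playing the home teams has zero regret. From now on, flag profiles are assumed to have a clashing pair.

An arm is *occupied* if its load is positive and *full* if its load equals its capacity. We write $[x]_0^1=\min\{1,\max\{0,x\}\}$. For a vector $v$, let $\tau(v)$ be the $M$-th largest element of the multiset containing $C_i$ copies of each $v_i$. This function is $1$-Lipschitz in the supremum norm. Put $\tau^*=\tau(\mu)=\mu_{\sigma_V}$.

## 4 ALGORITHM OVERVIEW

TACET has two layers. A seating rule turns slightly different estimates into a feasible and nearly optimal allocation. An exploration schedule then perturbs the input of this rule, so that each player samples every arm that still matters. Together with a lower bound, this gives the following classification.

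**Theorem 4.1 (Simplified).** Fix $K$, $M$ and $C$. If $C$ is flag, then $\rho_T^*(C)=O(\log T)$. Otherwise $\rho_T^*(C)=\widetilde\Theta(\sqrt T)$.

### 4.1 The Seating Rule

The rule takes a *role* $u\in[M]$, a *view* $q\in\mathbb R^K$ and a tolerance $\lambda>0$. Define

$$
\theta(q)=\max_{i,j\text{ clash}}\min\{q_i,q_j\},\qquad w_i(q)=\frac{q_i-\theta(q)}{\lambda}.
$$

Arms with $w_i>0$ do not clash with one another, so all of them can be served by their home teams. A pair attaining $\theta$ has room for everyone else. The difficulty is that this pair changes near ties, at a point on which the players cannot agree. We handle this with sets of roles that move slowly with $q$.

**Windows.** Each small arm $i$ has the window

$$
W_i(q)=\left[x_i+\tfrac34,\ x_i+C_i+\tfrac14\right],\qquad x_i=s_i\,[w_i]_0^1 .
$$

Its integer points are $\{1,\dots,C_i\}$ when $w_i\le0$, and $H_i$ when $w_i\ge1$.

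**Half-circles.** Number the big arms $1,\dots,m$. For $0\le j\le m$, with $\max\emptyset=-\infty$, set

$$
D_j=\max_{k\le j}q_k-\max_{j<k\le m}q_k,\qquad \beta_j=M\left[\frac12+\frac{D_j}{2\lambda}\right]_0^1 .
$$

Then $0=\beta_0\le\dots\le\beta_m=M$. Regard the roles as points of the circle $\mathbb R/M\mathbb Z$. Big arm $j$ has the sector $[\beta_{j-1},\beta_j]$ and the half-circle starting at its midpoint,

$$
A_j(q)=\left(y_j,\ y_j+\tfrac M2\right],\qquad y_j=\frac{\beta_{j-1}+\beta_j}{2}.
$$

**Algorithm 1: $\mathrm{Seat}_\lambda(u,q)$.** Use the first step that applies, breaking ties by arm index.

1. If $u\in H_i$ for an arm with $w_i>2$, return $i$.
2. If $u\in W_i$ for a small arm with $w_i\ge-1$, return $i$.
3. If $\theta$ is attained by a clashing pair with one small and one big arm, return the big arm.
4. Return a big arm $j$ with $w_j\ge-1$ and $u\in A_j$.

Lemma A.1 shows that Step 4 finds an arm whenever it is reached.

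### 4.2 The Exploration Schedule

For epochs $r=0,1,\dots$, put

$$
\ell=\log(4KMT^2),\qquad \varepsilon_r=2^{-r},\qquad \lambda_r=10M\varepsilon_r,\qquad n_r=\lceil2\cdot4^r\ell\rceil .
$$

Players may stop sampling a poor arm at different times. To make this disagreement harmless, they raise all low estimates to a floor:

$$
\Phi_r(v)_i=\max\{v_i,\ \tau(v)-21\lambda_r\}.
$$

If $\tau(v)=-\infty$, set $\Phi_r(v)=0$. Below, $e_i$ is the $i$-th unit vector.

**Algorithm 2: TACET (player $p$).** Start with $\hat\mu^p=0$. In epoch $r$, until the horizon:

1. For each $i\in[K]$ and $s\in[M]$, play *block* $(i,s)$. In this block, take the role $u\equiv p+s\pmod M$ and pull
$$\mathrm{Seat}_{\lambda_r}\big(u,\ \Phi_r(\hat\mu^p)+16\lambda_re_i\big)$$
for $n_r$ rounds.
2. For each arm pulled in this epoch, replace its estimate by the mean of its first $n_r$ rewards in the epoch. Set all other estimates to $-\infty$.

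## 5 REGRET ANALYSIS

A round of epoch $r$ costs $O(M\lambda_r)$, and it costs nothing once $20\lambda_r<\Delta$. The epoch lasts $O(KM^3\ell/\lambda_r^2)$ rounds. Summing over epochs gives the first theorem. All proofs are in the appendices.

**Theorem 5.1 (Regret Bound for TACET).** For a flag profile, with probability at least $1-1/T$, TACET never overloads an arm and

$$
\mathcal R_T=O\left(\min\left\{\frac{KM^4\log(KMT)}{\Delta},\ M^{5/2}\sqrt{KT\log(KMT)}\right\}\right).
$$

Conversely, a good silent algorithm must keep a fixed team on an arm for as long as that arm is clearly worth filling. Arms that are filled together need disjoint teams. If the profile is not flag, this requires more than $M$ players.

**Theorem 5.2 (Profiles That Need Communication).** There is an absolute constant $c>0$ such that the following holds. Suppose $C$ is not flag and $\Lambda=\min\{\sqrt T,1/\delta\}\ge192$. Then every $\delta$-silent algorithm has

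$$
\rho_T\ge c\,\Lambda/\log\Lambda ,
$$

even on Bernoulli instances. Moreover, $\rho_T^*(C)=O\big(M(KM)^{11/2}\sqrt{T\log T}\big)$.

In particular, on such a profile, polylogarithmic $\rho_T$ requires an overload with probability at least $1/\mathrm{polylog}(T)$ on some instance.

The last theorem returns to unknown capacities. Players must now overload arms to measure them, but they need not use overloads to share observations. No lower bound on the means is assumed.

**Theorem 5.3 (Unknown Capacities).** Let $K\ge3$ and $L\in[M]$. Suppose the players know only that $C_i\ge L$ for all $i$.

1. If $L>M/2$, one deterministic algorithm is $(1/T)$-silent and has $\rho_T=O(KM^4\log(KMT))$ on all such profiles.
2. If $L\le M/2$, there is such a profile on which every $(1/T)$-silent algorithm has $\rho_T=\Omega(\sqrt T/\log T)$.

## 6 EXAMPLES

Suppose all arms have the same capacity $C_1$ and $KC_1>M$. The profile is flag exactly when $C_1>M/2$. The main experiment of Hu and Pacchiano has four players and arms of capacity two, so its profile needs communication. With three players it would not.

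Flag profiles can mix very different capacities. For $M=10$, the profile $(1,2,4,7,9,10)$ is flag. Its maximal sets without a clash have capacities $\{1,2,4\}$, $\{1,2,7\}$, $\{1,9\}$ and $\{10\}$.

For $M=4$, adding one seat at a time moves the problem back and forth between the two regimes:

| Profile | $(1,1,2,4)$ | $(1,2,2,4)$ | $(1,2,3,4)$ |
|---|---|---|---|
| Flag | yes | no | yes |
| $\rho_T^*$ | $O(\log T)$ | $\widetilde\Theta(\sqrt T)$ | $O(\log T)$ |

## 7 CONCLUSION

With known capacities, $O(\log T/\Delta)$ regret is possible without communication exactly for flag profiles. Every other profile has the same worst-case price as unit capacities, up to logarithms and factors depending on $K$ and $M$. There is no intermediate power of $T$.

We do not claim that the factor $M^4$ is optimal. The lower bound in Theorem 5.2 is matched here only for $1/T\le\delta\le T^{-1/2}$. It also remains to find the full Pareto frontier for profiles that are not flag, and to treat prior knowledge of the capacities other than a common lower bound.

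# Supplementary Materials

## A TECHNICAL APPENDICES

### A.1 Proofs for flag profiles

**Lemma A.1.** Algorithm 1 always returns an arm, and that arm has $w_i\ge-1$.

*Proof.* Only Step 4 needs an argument. If it is reached, $\theta$ is attained by two big arms. Hence $J=\{j\text{ big}:w_j\ge-1\}$ has at least two elements.

Let $Q\ge\theta$ be the largest value of a big arm, attained at $k$. If a big arm $j$ is not in $J$, then $Q-q_j>\lambda$. When $k<j$ we have $D_{j-1}=\min\{D_j,Q-q_j\}$. When $k>j$ we have $D_j=\max\{D_{j-1},q_j-Q\}$. In both cases $\beta_{j-1}=\beta_j$.

The sectors of $J$ therefore tile the circle. The forward distance from one of their midpoints to the next is half the total length of two different sectors, so it is at most $M/2$. Hence the half-circles $A_j$ with $j\in J$ cover the circle. ∎

**Lemma A.2 (Seating with Different Views).** Let $z\in\mathbb R^K$. Suppose each role $u$ plays $\mathrm{Seat}_\lambda(u,q^u)$, where $\|q^u-z\|_\infty\le\lambda/(10M)$. Then no arm is overloaded, and

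$$
i\text{ occupied},\ k\text{ not full}\quad\Longrightarrow\quad z_k\le z_i+4\lambda. \tag{1}
$$

*Proof.* Since $\theta$ is $1$-Lipschitz and $s_i\le M$, replacing $z$ by any $q^u$ changes

$$
w_i\text{ by at most }\tfrac1{5M},\qquad x_i\text{ by at most }\tfrac15,\qquad y_j\text{ by at most }\tfrac1{10}. \tag{2}
$$

*Small arms.* A small arm $i$ is chosen only in Steps 1 and 2. If some role chooses it in Step 1, then $w_i>1$ in every view. All its windows then have integer points $H_i$, so only $H_i$ plays it. Otherwise, by (2), all its roles lie in

$$\big(x_i(z)+\tfrac12,\ x_i(z)+C_i+\tfrac12\big).$$

This open interval has length $C_i$, so it contains at most $C_i$ integers.

*Big arms.* For a big arm $j$ there are three cases.

(a) *Some role chooses $j$ in Step 1.* In every view, $w_j>1$, and each arm $i$ that clashes with $j$ has $w_i\le0$. We show that only $H_j$ plays $j$.

Suppose $u$ chooses $j$ in Step 3, with small partner $i$. In her view $w_i=0$, so $W_i$ contains $1,\dots,C_i$. Step 2 did not apply to her, so $u>C_i>M-C_j$.

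Suppose $u$ chooses $j$ in Step 4. In her view $q_j$ exceeds the value of every other big arm by more than $\lambda$. Hence $\beta_{j-1}=0$, $\beta_j=M$ and $A_j=(M/2,M]$. Thus $u>M/2>M-C_j$.

(b) *No role chooses $j$ in Step 1, but some role chooses it in Step 3.* Let $i$ be the small partner. Then $w_i\ge0$ in one view, so $w_i\ge-1$ in every view. The interval $[x_i(z)+1,\,x_i(z)+C_i]$ is contained in $[1,M]$ and has at least $C_i-1$ integer points. By (2), each of these roles lies in her own window for $i$. She therefore stops in Step 1 or 2 and does not play $j$. Since $i$ and $j$ clash, the load of $j$ is at most $M-C_i+1\le C_j$.

(c) *Arm $j$ is chosen only in Step 4.* By (2), all its roles lie, modulo $M$, in

$$\big(y_j(z)-\tfrac14,\ y_j(z)+\tfrac M2+\tfrac14\big).$$

This open interval has length $(M+1)/2\le C_j$, so it contains at most $C_j$ integers.

*Proof of (1).* By Lemma A.1 and (2), an occupied arm has $w_i(z)\ge-6/5$. If $w_k(z)>11/5$, then $w_k>2$ in every view. Within a view, arms with $w>2$ have disjoint home teams by Proposition 3.4. So all of $H_k$ plays $k$, and $k$ is full. An arm that is not full therefore has $w_k(z)\le11/5$, which gives (1). ∎

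Call an estimate $\hat\mu$ *accurate in epoch $r$* if every arm $i$ satisfies either

$$
|\hat\mu_i-\mu_i|\le\varepsilon_r,\qquad\text{or}\qquad \hat\mu_i=-\infty\ \text{ and }\ \mu_i<\tau^*-22\lambda_r .
$$

**Lemma A.3 (One Epoch).** Fix $r$ and $i$, and let $z=\Phi_r(\mu)+16\lambda_re_i$.

1. A player with an accurate estimate uses a view within $\varepsilon_r$ of $z$ in every block $(i,s)$.
2. If all views are within $\varepsilon_r$ of $z$, then no arm is overloaded. Occupied arms have mean at least $\tau^*-20\lambda_r$, and arms that are not full have mean at most $\tau^*+20\lambda_r$.
3. If $\mu_i\ge\tau^*-11\lambda_r$, some role is seated at $i$ under every view within $\varepsilon_r$ of $z$.

*Proof.* Drop the subscript $r$.

1. Let $v$ be the estimate with its infinite entries replaced by the true means. Then $\|v-\mu\|_\infty\le\varepsilon$, and the replaced entries are below $\tau^*-22\lambda\le\tau(v)-21\lambda$. Lowering them to $-\infty$ changes neither $\tau(v)$ nor $\Phi(v)$. The claim follows because $\Phi$ is $1$-Lipschitz.

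2. Lemma A.2 applies and excludes overloads. Suppose $k$ is occupied and $\mu_k<\tau^*$. Arms of mean at least $\tau^*$ have total capacity at least $M$, so one of them is not full. By (1), $z_k\ge\tau^*-4\lambda$, and so $\Phi(\mu)_k\ge\tau^*-20\lambda$. This is above the floor, so $\Phi(\mu)_k=\mu_k$.

   Arms of mean above $\tau^*$ have total capacity less than $M$. Hence some arm $k_0$ with $\mu_{k_0}\le\tau^*$ is occupied. By (1), an arm $k$ that is not full has $\mu_k\le z_k\le z_{k_0}+4\lambda\le\tau^*+20\lambda$.

3. Otherwise we could give each role a view under which she avoids $i$. Then $i$ is empty and $z_i\ge\tau^*+5\lambda$. The occupied arm $k_0$ from part 2 differs from $i$, so $z_{k_0}\le\tau^*$. This contradicts (1). ∎

**Proof of Theorem 5.1.** The initial estimates are accurate because $\varepsilon_0=1$. Condition on the history before epoch $r$, and suppose all estimates are accurate. The actions of the epoch are then fixed, and by Lemma A.3 they cause no overload.

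Every player takes every role for each $i$. By part 3 of the lemma, an arm that she does not pull has mean below $\tau^*-11\lambda_r=\tau^*-22\lambda_{r+1}$. For an arm that she does pull, Hoeffding's inequality bounds the probability of an error above $\varepsilon_{r+1}$ by $2e^{-\ell}$. There are at most $T$ epochs. So all estimates remain accurate except with probability at most $2KMTe^{-\ell}=1/(2T)$.

Work on this good event. The allocation in any round becomes optimal after moving at most $M$ players from occupied arms to arms that are not full. By Lemma A.3, a round of epoch $r$ thus costs at most $40M\lambda_r$. If $20\lambda_r<\Delta$, the arms ranked before $V$ are full and those ranked after $V$ are empty, so the round costs nothing.

Since $n_r\le3\cdot4^r\ell=300M^2\ell/\lambda_r^2$, every $\eta>0$ satisfies

$$
\sum_{r:\ \lambda_r\ge\eta}KMn_r\cdot M\lambda_r\le\frac{600KM^4\ell}{\eta}. \tag{3}
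$$

Taking $\eta=\Delta/20$ proves the first bound. For general $\eta$, the remaining epochs cost at most $40M\eta T$. Taking $\eta=\sqrt{KM^3\ell/T}$ proves the second. ∎

The failure event adds at most $M$ to the expected regret, so $\rho_T^*(C)=O(KM^4\log(KMT))$.

### A.2 Proofs for profiles that are not flag

Independent players can reliably produce an exact load only by sending a fixed team.

**Lemma A.4.** Let $Z\subseteq[M]$ be a random set whose membership indicators are independent. If $\Pr(|Z|=a)\ge15/16$, there is a set $H$ of size $a$ with $\Pr(Z=H)\ge3/4$.

*Proof.* For an independent copy $Z'$ we have $\Pr(|Z|\ne|Z'|)\le1/8$. Given a nonempty symmetric difference of $Z$ and $Z'$, the quantity $|Z|-|Z'|$ is a sum of independent uniform signs. It is therefore nonzero with probability at least $1/2$. Hence $\Pr(Z\ne Z')\le1/4$, and

$$\max_H\Pr(Z=H)\ge\sum_H\Pr(Z=H)^2\ge\tfrac34 .$$

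A maximizer has size $a$, because the other sizes have total probability at most $1/16$. ∎

**Proof of Theorem 5.2.** Put $N=6\lfloor\Lambda/192\rfloor$ and $n=N^2/36$. Then $\Lambda/64\le N\le\Lambda/32$, $n\le T$ and $N\delta\le1/32$.

*The instances.* Choose an inclusion-minimal set $S$ that has no clashing pair and has total capacity above $M$. Then $|S|\ge3$, and every proper subset has total capacity at most $M$. Name three of its arms $1,2,3$. Give the other arms of $S$ fixed distinct means in $[3/4,1]$, and the arms outside $S$ fixed distinct means in $[0,1/4]$. In the Bernoulli instance $k\in\mathbb Z/N\mathbb Z$, set

$$
\mu_i=\frac12+\frac18\cos\Big(\phi_k-\frac{2\pi i}3\Big)\quad(i=1,2,3),\qquad \phi_k=\frac{(2k+1)\pi}N .
$$

Let $d_k\le\pi/6$ be the distance from $\phi_k$ to $\frac\pi3\mathbb Z$. Any two of these three means differ by at least $\frac{\sqrt3}8\sin d_k\ge d_k/5$. They differ from all other means by at least $1/8\ge d_k/5$. Minimality of $S$ gives $V\in\{|S|-1,|S|\}$, so $\sigma_V\in\{1,2,3\}$ and the gap satisfies $\Delta_k\ge d_k/5$.

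Each $d_k$ is an odd multiple of $\pi/N$, and each value occurs at most 12 times. Therefore

$$
\sum_k\frac1{\Delta_k}\le\frac{60N}\pi\Big(1+\log\frac N6\Big)\le20N\log N. \tag{4}
$$

*Arms that must be full.* Call an arm *anchored* at $k$ if its mean is at least $1/2$. Call a round *bad* if some anchored arm has a load different from its capacity.

Let $b=\min\{\mu_1,\mu_2,\mu_3\}\le7/16$. We can fill all arms of $S$ except the worst and put the remaining players on that one. This earns $Mb+\sum_iC_i(\mu_i-b)_+$. Any loads $\psi$ earn at most

$$Mb+\sum_i\psi(i)\,\mathbf 1\{\psi(i)\le C_i\}\,(\mu_i-b)_+ .$$

A bad round thus costs at least $1/16$.

*Some instance is bad.* Fix $t\le n$ and $\omega$, and let the players use the functions $F^p_t$ of Definition 3.2. Their actions are independent.

Between neighboring instances, three means in $[3/8,5/8]$ change by at most $\pi/(4N)$. Using $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the two laws of one player's tape have divergence at most $8n/N^2=2/9$. By Pinsker's inequality, the two laws of her action are within total variation distance $1/3$.

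Suppose that in every instance the round is bad with probability at most $1/16$. By Lemma A.4, each arm $i$ anchored at $k$ has a team $G_i^k$ of size $C_i$. Each member plays $i$ with probability at least $3/4$, and each nonmember with probability at most $1/4$. The total variation bound forces $G_i^k=G_i^{k+1}$ whenever $i$ is anchored at both instances.

Each of the arms $1,2,3$ is anchored on a half-circle of angles, and the other arms of $S$ are always anchored. So each $i\in S$ has a single team $G_i$. Any two of the half-circles share a closed arc of length $\pi/3$, which contains some $\phi_k$. Any two arms of $S$ are thus anchored together in some instance, and their teams must be disjoint. This gives $\sum_{i\in S}C_i\le M$, a contradiction.

*Summing.* For every $t\le n$ and $\omega$, the probabilities of a bad round therefore sum over $k$ to at least $1/16$. Average over $\omega$ and return to the actual algorithm, which lowers this sum by at most $N\delta\le1/32$. No round has negative pseudo-regret, so (4) gives

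$$
20N\log N\cdot\rho_T\ \ge\ \sum_k\mathbb E_k[\mathcal R_T]\ \ge\ \frac{n}{32\cdot16}.
$$

Since $n=N^2/36$, this proves the lower bound.

*Upper bound.* We use Theorem 1.1 of Bubeck, Budzinski and Sellke (2021). For $M$ players and $K'\ge M$ Bernoulli arms, it provides a strategy with shared randomness whose expected regret, ignoring collisions, is $O(MK'^{11/2}\sqrt{T\log T})$. With probability at least $1-1/T$, no two players ever choose the same arm.

Split arm $i$ into $C_i$ seats of mean $\mu_i$, and round each reward to a Bernoulli variable using private randomness. Run their strategy on the $K'\le KM$ seats. While no seat is shared, no arm is overloaded. The resulting algorithm is $(1/T)$-silent, and the failure event adds at most $M$ to its expected regret. Since $\Delta\le1$, the bound follows. ∎

## B MODIFICATION FOR UNKNOWN CAPACITIES

We prove Theorem 5.3. For part 2, apply Theorem 5.2 to the profile

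$$\big(\lfloor M/2\rfloor,\lfloor M/2\rfloor,\lceil M/2\rceil,M,\dots,M\big).$$

Its first three arms violate the flag condition.

For part 1, let $h=\lfloor M/2\rfloor+1$. If $M\le2$, all capacities equal $M$ and Theorem 5.1 applies. Assume $M\ge3$, so that $h<M$.

**Modified algorithm.** Run TACET for the flag profile $(h,\dots,h)$, for which $\tau^*=\mu_{\sigma_2}$. Call its blocks *ordinary*. Let $r_p$ be the first epoch in which the largest estimate of player $p$ exceeds her second largest by at least $2\lambda_r$. Let $j_p$ be the arm with that largest estimate.

Append a test block to every epoch. It uses the grouped capacity test of Hu and Pacchiano, together with their idea of tolerating a bounded offset between the players' triggers. For each size $a=h+1,\dots,M$, it has one segment for the group $\{1,\dots,a\}$ and one for $\{M-a+1,\dots,M\}$. These two groups cover all players. Each segment lasts $\lceil\ell/\lambda_r\rceil$ rounds. Test rewards are never used to estimate means.

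- In epochs $r_p,\dots,r_p+4$, player $p$ *takes part*. She pulls $j_p$ when she belongs to the current group, and another arm otherwise. In all other epochs she spends the test block repeating her action from the epoch's first ordinary block.
- She reads only the test of epoch $r_p+2$. She sets $\hat C_p$ to the largest size at which $j_p$ gave her a nonzero reward, or to $h$ if there is none.
- From epoch $r_p+5$ on, she overrides the seating rule and pulls $j_p$ whenever her role exceeds $M-\hat C_p$.

**Timing and tests.** We argue by induction over epochs, assuming that the estimates used so far are accurate. Let $g=\mu_{\sigma_1}-\mu_{\sigma_2}$. The true $V$ is $1$ or $2$, so $g\ge\Delta$. Let $r^*$ be the first epoch with $\lambda_r\le g$. Since $\lambda_0>1$, we have $\lambda_{r^*}>g/2$.

An accurate estimate gives the difference between the top two means to within $2\varepsilon_r\le\lambda_r$. Hence $j_p=\sigma_1$ and $r^*\le r_p\le r^*+2$. All players therefore take part in the test that $p$ reads.

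In that test, sizes above $C_{\sigma_1}$ give only zeros. If $C_{\sigma_1}>h$, then at size $C_{\sigma_1}$ each reward is nonzero with probability at least $\mu_{\sigma_1}\ge g\ge\lambda_r$. So $\hat C_p=C_{\sigma_1}$ except with probability at most $e^{-\ell}$.

**Overrides cause no overload.** Overrides occur only when $r\ge r^*+5$, so that $g\ge32\lambda_r$. In every ordinary block we then have $w_{\sigma_1}(z)\ge16$. By Step 1 and Lemma A.2, the seating rule puts exactly the last $h$ roles on $\sigma_1$. Overrides add only roles among the last $C_{\sigma_1}$, and they reduce the other loads.

**Overrides preserve exploration.** If $C_{\sigma_1}=M$, a player who overrides stays on $\sigma_1$ and never needs her estimates again. Apply the lemmas with her view set to $z$. The other players still explore by part 3 of Lemma A.3.

If $C_{\sigma_1}<M$, role $M$ plays $\sigma_1$ and role $1$ is never overridden. Consider a block $(i,s)$ with $i\ne\sigma_1$ and $\mu_i\ge\tau^*-11\lambda_r$. The seating rule puts at most $M-h<h$ roles on $i$, so $i$ is not full. Also $z_i\ge\tau^*+5\lambda_r$, while $z_k\le\tau^*$ for $k\notin\{i,\sigma_1\}$. By (1) those arms are empty, so role $1$ plays $i$.

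The induction in the proof of Theorem 5.1 thus continues. The total failure probability is at most $1/(2T)+Me^{-\ell}\le1/T$.

**Silence.** Define $F^p_t$ by simulating player $p$ alone. Read her ordinary rewards from her tape, and set $\hat C_p$ to the true capacity of $j_p$. These functions depend on $C$ but not on the reward distributions. Outside the failure event, they reproduce all her actions.

**Regret analysis.** In epochs $r\le r^*+6$ we have $\lambda_r>g/128$. In an ordinary round, every player is on an arm with mean at least $\mu_{\sigma_2}-20\lambda_r\ge\mu_{\sigma_1}-148\lambda_r$. The round costs at most $148M\lambda_r$.

From epoch $r^*+7$ on, $\sigma_1$ is full. Any remaining players are on arms with mean at least $\mu_{\sigma_2}-20\lambda_r$. An ordinary round then costs at most $20M\lambda_r$, and nothing once $20\lambda_r<\Delta$.

A test block in which nobody takes part repeats an ordinary allocation, and it lasts at most $KMn_r$ rounds. By (3) with $\eta=\Delta/128$, these blocks and the ordinary blocks together cost $O(KM^4\ell/\Delta)$. At most seven test blocks have participants. Each lasts $O(M\ell/g)$ rounds and costs $O(M^2\ell/\Delta)$. The failure event adds at most $M$ in expectation, which completes the proof. ∎
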